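# Optimal Variance Reduction for Nonconvex Stochastic Minimization under the Minty Condition, at Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a logarithmic factor, how many samples are needed to find an $\varepsilon$-stationary point of a nonconvex expectation whose gradient satisfies the Minty condition. The sampled gradients have bounded variance and are Lipschitz in mean square. If the first $p$ derivatives of the objective are Lipschitz, the complexity is $\widetilde\Theta(\varepsilon^{-8/3})$ for $p=1$, $\widetilde\Theta(\varepsilon^{-12/5})$ for $p=2$, and $\widetilde\Theta(\varepsilon^{-16/7})$ for every $p\ge3$. All three rates improve on the $\varepsilon^{-3}$ rate of recursive variance reduction, which is optimal without the Minty condition. The upper bounds are attained by one first-order method (Theorem 4.5). It uses a quadrature rule with positive weights to turn a decrease in value into progress toward the Minty point. The lower bounds hold for all randomized algorithms, even when each sample is evaluated at many points at once (Theorem 5.1). They come from a star-monotone zero-chain whose long coordinates return to zero after use.

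**Keywords:** Minty variational inequality; star-monotonicity; variance reduction; higher-order smoothness; oracle complexity.

**Mathematics Subject Classification:** 90C26, 90C15, 90C60, 68Q25.

## 1 Introduction

### 1.1 Problem and motivation

The problem of this paper is

$$\min_{x\in\mathbb R^d} H(x),\qquad H(x)=\mathbb E\,h(x,\xi), \tag{1}$$

where $H$ is smooth and may be nonconvex. The goal is a point with $\|\nabla H(x)\|\le\varepsilon$.

For convex $H$ this takes $\widetilde\Theta(\varepsilon^{-2})$ samples [10]. For general $H$ with mean-square Lipschitz sampled gradients, the recursive estimator of SARAH and SPIDER [14, 9] gives $\mathcal O(\varepsilon^{-3})$, which is optimal [4]. For zero-respecting algorithms, that rate remains optimal however many derivatives of $H$ are Lipschitz [3]. We ask where the Minty condition places (1) between these two rates.

**Positioning.** Under Minty-type assumptions, extragradient methods need $\mathcal O(\varepsilon^{-2})$ exact evaluations [7, 8], and stochastic methods need $\widetilde{\mathcal O}(\varepsilon^{-4})$ samples [8, 1]. Cutting planes solve the exact-oracle problem at a cost polynomial in the dimension [2].

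Our starting point is the work of Shehu and Yao [17]. They conjecture that the optimal nonconvex finite-sum bound $\sqrt N L\Delta/\varepsilon^2$ (see [9, 15]) persists in the Minty class. Their proposed route combines a star-monotone minimization instance with the probabilistic hiding of [4]. Behind this program lies the question of whether star-monotonicity helps a variance-reduced method at all. We show that it does once the distance to the Minty point is bounded, and we find by how much. To our knowledge, no dimension-free bound below $\varepsilon^{-3}$ was known for (1) in this class, at any order of smoothness. No result of [17] is used in the proofs.

The scope has three limits.

- We treat unconstrained minimization, which is the one-player case of the Minty class.
- The bounds match up to a logarithm in the single ratio $G/\varepsilon$ defined in Section 2. We do not separate the noise and smoothness constants.
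- The lower bound holds in a sufficiently large finite dimension, which we do not estimate.

### 1.2 The Minty condition

**Definition 1.1** (Minty point). A point $x^*$ is a *Minty point* of $H$ if

$$\langle\nabla H(x),x-x^*\rangle\ge0\qquad\text{for all }x\in\mathbb R^d. \tag{2}$$

Equivalently, $H$ does not increase along any segment directed to $x^*$. In particular $x^*$ is a global minimizer and $\nabla H(x^*)=0$. The property is called star-monotonicity in [17], and a strict form of it is called variational coherence [21].

**Related conditions.** For differentiable functions that attain their minimum, convex $\Rightarrow$ star-convex $\Rightarrow$ quasar-convex [11] $\Rightarrow$ (2). Quasiconvexity also implies (2). Unlike quasar-convexity, (2) permits stationary points that are not minimizers.

### 1.3 Contributions

Throughout,

$$q:=\min\{p,3\},\qquad \vartheta_p:=\frac{4q+4}{2q+1},\qquad\text{so that}\quad \vartheta_1=\tfrac83,\quad \vartheta_2=\tfrac{12}5,\quad \vartheta_p=\tfrac{16}7\ \ (p\ge3). \tag{3}$$

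(i) **Algorithm and complexity.** ProbeSPIDER (Section 3) uses $\widetilde{\mathcal O}(\varepsilon^{-\vartheta_p})$ samples (Theorem 4.5). It evaluates at most two gradients per sample and stores $\mathcal O(1)$ vectors. Higher-order smoothness is required only of $H$, not of the samples.

(ii) **Matching lower bounds.** Every randomized algorithm needs $\Omega(\varepsilon^{-\vartheta_p})$ samples (Theorem 5.1). Thus a Lipschitz second derivative and a Lipschitz third derivative each lower the exponent, and no further derivative does.

(iii) **Finite sums.** A sum of $N$ components needs $N+\widetilde{\mathcal O}(\varepsilon^{-\vartheta_p})$ evaluations, with no variance assumption (Corollary 4.7). This restricts the instances on which the program of [17] can succeed.

## 2 Preliminaries

Fix $G,D>0$ and an integer $p\ge1$. Norms of derivatives are Euclidean operator norms, and $\mathbb B(x,r)$ is a closed ball.

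**Assumption 2.1** (Objective). $H$ has a Minty point $x^*$ with $\|x^*\|\le D$. For $1\le j\le p$, the derivative $\nabla^jH$ is $(G/D^j)$-Lipschitz.

**Assumption 2.2** (Samples). For all $x,x'$, we have $\mathbb E\nabla h(x,\xi)=\nabla H(x)$ and

$$\mathbb E\|\nabla h(x,\xi)-\nabla H(x)\|^2\le G^2,\qquad \mathbb E\|\nabla h(x,\xi)-\nabla h(x',\xi)\|^2\le (G/D)^2\|x-x'\|^2 .$$

**Remark 2.3.** Given a variance bound $\sigma^2$, a mean-square Lipschitz constant $L$ and Lipschitz constants $L_j$ of $\nabla^jH$, take $G=\max\{\sigma,LD,L_2D^2,\dots,L_pD^p\}$. Since $H(0)-\min H\le GD/2$, SPIDER needs $\mathcal O((G/\varepsilon)^3)$ samples on this class. Replacing $h$ by $h(Dx,\xi)/(GD)$ and $\varepsilon$ by $\varepsilon/G$ reduces to $G=D=1$. The algorithm and its lemmas are stated in this normalization.

**Definition 2.4** (Sampling oracle). In one call the algorithm names at most $J$ points. A fresh $\xi$ is drawn, and the value and gradient of $h(\cdot,\xi)$ are returned at all of them. The points and the final output may depend on earlier answers and on private randomness. The integer $J\ge2$ may depend on $\varepsilon$ but not on $d$.

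Write $\mathsf T_b(x,x')$ for the average of $\nabla h(x,\xi)-\nabla h(x',\xi)$ over $b$ fresh samples.

**Lemma 2.5** (Recursive estimator [14, 9]). *If $v,x,x'$ are determined before these samples are drawn, then*

$$\mathbb E\|v+\mathsf T_b(x,x')-\nabla H(x)\|^2\le\mathbb E\|v-\nabla H(x')\|^2+\tfrac1b\,\mathbb E\|x-x'\|^2 .$$

*Proof.* Given $v,x,x'$, the vector $\mathsf T_b(x,x')$ has mean $\nabla H(x)-\nabla H(x')$ and variance at most $\|x-x'\|^2/b$. $\square$

## 3 The ProbeSPIDER algorithm

The method has one integer parameter $R\ge30$. Set

$$r=\frac1R,\quad n=R^q,\quad M=R^{q-1},\quad S=r^{q+1},\quad \Lambda=\frac38+\ln\frac1S,\quad \delta=\sqrt{\frac{\Lambda S}{n}},\quad \eta=c_0S, \tag{4}$$

where $c_0=10^{-4}$. Given points $z,x,y$, define the *probe measure* $\nu_{z,x,y}$ by

$$\int f\,d\nu_{z,x,y}=\frac3{32}f\big(z+2(x-z)\big)+\frac9{32}f\big(z-\tfrac23(x-z)\big)+\int_S^1 f\big(z+t(y-z)\big)\frac{dt}t . \tag{5}$$

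This measure is positive and has total mass $\Lambda$.

---

**Algorithm 1** ProbeSPIDER

Set $w_0=0$ and $K=40R^2$. For $k=0,\dots,K-1$, let $B_k=\mathbb B(w_k,r)$ and perform the following steps.

1. **Center gradient.** If $R$ divides $k$, let $v_k$ be the average of $Rn^2$ sampled gradients at $w_k$. Otherwise let $v_k=v_{k-1}+\mathsf T_{n^2}(w_k,w_{k-1})$.

2. **Frank–Wolfe steps.** Choose $x_0\in\arg\min_{B_k}\langle v_k,\cdot\rangle$. For $0\le t<M^2$, set
$$g_t=\begin{cases}v_k+\mathsf T_{M^2}(x_t,w_k)&\text{if $M$ divides }t,\\ g_{t-1}+\mathsf T_M(x_t,x_{t-1})&\text{otherwise,}\end{cases}\qquad x_{t+1}=x_t+\frac{a_t-x_t}M,$$
with $a_t\in\arg\min_{B_k}\langle g_t,\cdot\rangle$. Draw $\bar x$ uniformly from $x_0,\dots,x_{M^2-1}$.

3. **Descent.** Set $y_0=\bar x$. For $0\le t<n$, set
$$g'_t=\begin{cases}v_k+\mathsf T_{n^2}(y_0,w_k)&\text{if }t=0,\\ g'_{t-1}+\mathsf T_n(y_t,y_{t-1})&\text{otherwise,}\end{cases}\qquad y_{t+1}=y_t-\delta\frac{g'_t}{\|g'_t\|},$$
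with $0/0=0$. Put $\bar y=y_n$.

4. **Probes.** Set $z_0=w_k$ and $t=0$. While $t<n^2$ and $z_t\in B_k$, draw $a\sim\nu_{z_t,\bar x,\bar y}/\Lambda$ and a fresh $\xi$, set $z_{t+1}=z_t-\eta\nabla h(a,\xi)$, and increase $t$. Let $\tau$ be the final value of $t$.

5. **Averaging.** Let $w_{k+1}$ be the projection of $(w_k+z_\tau)/2$ onto $\mathbb B(0,1)$.

**Output:** the point $y_t$ of phase $k$, for independent uniform indices $k<K$ and $t<n$.

---

**Remark 3.1** (Design). The method does not continue from the low point $\bar y$. Steps 2 and 3 only produce a nearly stationary point of $H$ on a small ball, together with a second point of lower value. The probes convert this pair into a direction toward $x^*$ at *every* point of the ball (Lemma 4.3). This conversion is the new ingredient.

Steps 2 and 3 are standard [13, 20, 9]. Separating an iterate from $x^*$ by an operator value taken at another point is the principle of projection methods such as [19]. Averaging as in Step 5 is used for nonmonotone problems in [16]. Cubic models along a line are used in [5] to exploit negative curvature.

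## 4 Convergence analysis

Table 1: Notation for phase $k$.

| Symbol | Meaning |
|---|---|
| $e_t=g_t-\nabla H(x_t)$, $\ e'_t=g'_t-\nabla H(y_t)$ | estimator errors in Steps 2 and 3 |
| $\operatorname{gap}_k(x)=\max_{z\in B_k}\langle\nabla H(x),x-z\rangle$ | Frank–Wolfe gap, nonnegative on $B_k$ |
| $A_k=\frac1n\sum_{t<n}\lVert\nabla H(y_t)\rVert$ | mean gradient norm in Step 3 |

The parameters (4) satisfy

$$\frac rM=\frac1n,\qquad \frac rn=\frac{r^2}M=S,\qquad n\delta^2=\Lambda S,\qquad \frac r{n^2}\le\delta^2,\qquad 3r+n\delta=3r+\sqrt{\Lambda r}\le1. \tag{6}$$

By the last inequality, every query lies in $\mathbb B(0,2)$. Since $\nabla H(x^*)=0$, on that ball

$$\|\nabla H(x)\|\le3,\qquad \mathbb E\|\nabla h(x,\xi)\|^2\le10. \tag{7}$$

**Lemma 4.1** (Estimator errors). *In every phase,*

$$\mathbb E\|v_k-\nabla H(w_k)\|^2\le\frac{2r}{n^2},\qquad \mathbb E\|e_t\|^2\le\frac9{n^2},\qquad \mathbb E\|e'_t\|^2\le4\delta^2 .$$

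*Proof.* Bound the last squared step of Step 4 by the sum of all its squared steps. By (7),

$$\mathbb E\|z_\tau-z_{\tau-1}\|^2\le10\eta^2n^2\le r^2 .$$

Since $z_{\tau-1}\in B_k$, we get $\mathbb E\|z_\tau-w_k\|^2\le4r^2$. Projection is nonexpansive, so $\mathbb E\|w_{k+1}-w_k\|^2\le r^2$.

Lemma 2.5, applied from the last refresh, bounds the first error by $1/(Rn^2)+Rr^2/n^2=2r/n^2$. Frank–Wolfe steps have length at most $2r/M$, and descent steps have length at most $\delta$. Hence

$$\mathbb E\|e_t\|^2\le\frac{2r}{n^2}+\frac{r^2}{M^2}+M\,\frac{(2r/M)^2}{M},\qquad \mathbb E\|e'_t\|^2\le\frac{2r}{n^2}+\frac{r^2}{n^2}+n\,\frac{\delta^2}n .$$

Now use (6). $\square$

**Lemma 4.2** (The two reference points). *We have $\mathbb E\operatorname{gap}_k(\bar x)\le15S$. Moreover,*

$$H(\bar x)-H(\bar y)\ge\Lambda S\,\frac{A_k}\delta-X_k$$

*for a random variable $X_k\ge0$ that is determined before Step 4 and satisfies $\mathbb EX_k\le5\Lambda S$.*

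*Proof.* On $B_k$, the function $H$ is within $r^2/2$ of its linearization at $w_k$. The choice of $x_0$ therefore gives

$$H(x_0)-\min_{B_k}H\le r^2+2r\|v_k-\nabla H(w_k)\|,$$

and the right side has mean at most $r^2+6S$. Smoothness and the choice of $a_t$ give

$$H(x_{t+1})\le H(x_t)-\frac{\operatorname{gap}_k(x_t)}M+\frac{2r\|e_t\|}M+\frac{2r^2}{M^2}.$$

Sum over $t<M^2$, divide by $M$, and take expectations:

$$\mathbb E\operatorname{gap}_k(\bar x)\le\frac{r^2+6S}M+\frac{6r}n+\frac{2r^2}M\le15S .$$

In Step 3, smoothness gives

$$H(y_{t+1})\le H(y_t)-\delta\|\nabla H(y_t)\|+2\delta\|e'_t\|+\delta^2/2 .$$

Sum over $t<n$ and put $X_k=\sum_{t<n}(2\delta\|e'_t\|+\delta^2/2)$. The claim follows from Lemma 4.1 and $n\delta^2=\Lambda S$. $\square$

**Lemma 4.3** (Probe inequality). *For every $z\in B_k$,*

$$\int\langle\nabla H(a),z-x^*\rangle\,\nu_{z,\bar x,\bar y}(da)\ \ge\ H(\bar x)-H(\bar y)-\operatorname{gap}_k(\bar x)-80S . \tag{8}$$

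*Proof.* For any vector $u$ and any real $t$, condition (2) at $z+tu$ reads

$$\langle\nabla H(z+tu),z-x^*\rangle\ge-t\,\frac d{dt}H(z+tu). \tag{9}$$

*The segment.* Take $u=\bar y-z$, so that $\|u\|\le1$ by (6). Integrate (9) against $dt/t$ on $[S,1]$. By (7), the last term of (5) contributes at least

$$H(z+Su)-H(\bar y)\ge H(z)-H(\bar y)-3S. \tag{10}$$

*The two atoms.* Now take $u=\bar x-z$ and $\varphi(t)=H(z+tu)$. By (9), the atoms contribute at least $-\frac3{16}\big[\varphi'(2)-\varphi'(-\frac23)\big]$. Every polynomial $P$ of degree at most three satisfies

$$-\tfrac3{16}\big[P'(2)-P'(-\tfrac23)\big]=P(1)-P(0)-P'(1). \tag{11}$$

Indeed, for $P=1,t,t^2,t^3$ both sides equal $0,0,-1,-2$ respectively.

Let $P$ be the Taylor polynomial of $\varphi$ at $0$ of degree $q\le3$. Since $\|u\|\le2r$, for $|t|\le2$ we have

$$|\varphi'(t)-P'(t)|\le\|u\|^{q+1}|t|^q/q!\le32S .$$

Thus (11) holds for $\varphi$ with error at most $(2+\frac38)\cdot32S=76S$. Also $\varphi'(1)=\langle\nabla H(\bar x),\bar x-z\rangle\le\operatorname{gap}_k(\bar x)$. The atoms therefore contribute at least

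$$H(\bar x)-H(z)-\operatorname{gap}_k(\bar x)-76S .$$

Adding (10) cancels $H(z)$ and proves (8). $\square$

**Lemma 4.4** (Progress in one phase).

$$\frac{r^2}4\,\Pr\Big(A_k\ge\frac\delta{4c_0}\Big)\le\mathbb E\|w_k-x^*\|^2-\mathbb E\|w_{k+1}-x^*\|^2+101c_0r^2 .$$

*Proof.* Put $Y_k=(X_k+\operatorname{gap}_k(\bar x)+80S)/(\Lambda S)$. Then $Y_k\ge0$, and $\mathbb EY_k\le100$ because $\Lambda\ge1$.

On the event $t<\tau$ we have $z_t\in B_k$. By Lemmas 4.2 and 4.3, the conditional mean of $\langle\nabla h(a,\xi),z_t-x^*\rangle$ is then at least $S(A_k/\delta-Y_k)$.

Let $\mathbb E'$ condition on everything preceding Step 4. Expand $\|z_{t+1}-x^*\|^2$, sum up to the bounded stopping time $\tau$, and use (7) and $n^2S^2=r^2$:

$$\mathbb E'\|z_\tau-x^*\|^2\le\|w_k-x^*\|^2-2c_0r^2\frac{A_k}\delta\frac{\mathbb E'\tau}{n^2}+2c_0r^2Y_k+10c_0^2r^2 .$$

The parallelogram identity and $x^*\in\mathbb B(0,1)$ give

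$$\|w_{k+1}-x^*\|^2\le\tfrac12\|w_k-x^*\|^2+\tfrac12\|z_\tau-x^*\|^2-\tfrac14\|z_\tau-w_k\|^2 .$$

Consequently,

$$\mathbb E'\|w_{k+1}-x^*\|^2\le\|w_k-x^*\|^2-\mathbb E'\Big[c_0r^2\frac{A_k}\delta\frac\tau{n^2}+\frac{\|z_\tau-w_k\|^2}4\Big]+c_0r^2(Y_k+5c_0).$$

The bracket is nonnegative. Either $\tau=n^2$ or $\|z_\tau-w_k\|>r$, so it is at least $r^2/4$ whenever $A_k\ge\delta/(4c_0)$. Take expectations. $\square$

**Theorem 4.5** (Complexity of ProbeSPIDER). *Let Assumptions 2.1 and 2.2 hold, and let $0<\varepsilon\le G/2$. For a suitable $R$, Algorithm 1 returns $\hat x$ with $\Pr(\|\nabla H(\hat x)\|\le\varepsilon)\ge2/3$. It uses $J=2$ and at most*

$$\mathcal O\bigg(\Big(\frac G\varepsilon\sqrt{\log\frac G\varepsilon}\,\Big)^{\vartheta_p}\bigg)$$

*oracle calls. The implied constant is absolute.*

*Proof.* Normalize $G=D=1$. Sum Lemma 4.4 over $k$ and use $\|w_0-x^*\|\le1$. For a uniformly chosen phase,

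$$\Pr(A_k\ge2500\,\delta)\le\frac4{Kr^2}+404c_0<\frac16 .$$

Given the entire run and a phase with $A_k<2500\,\delta$, Markov's inequality shows that a uniform $t$ has $\|\nabla H(y_t)\|>15000\,\delta$ with probability at most $1/6$.

It therefore suffices that $15000\,\delta\le\varepsilon$. Since $\delta^2=\Lambda R^{-2q-1}$, this holds for some $R=\mathcal O\big((\varepsilon^{-2}\log(1/\varepsilon))^{1/(2q+1)}\big)$.

Step 1 costs at most $2n^2$ calls per phase when averaged over the phases. Steps 2, 3 and 4 cost at most $2M^3$, $2n^2$ and $n^2$ calls. Because $q\le3$, we have $M^3=R^{3q-3}\le n^2$. The total is at most $7n^2K=280R^{2q+2}$. $\square$

**Remark 4.6** (Why the gain stops at third order). Consider the quartic with derivative $a^2(a-r)$. It has Minty point $r$, it is stationary at $0$, and its values at these points differ by $r^4/12$. With $\bar x=0$ and $z=\bar y=r$, the left side of (8) vanishes for every measure. No probe rule can therefore have error $o(r^4)$. Appendix A turns this example into a lower bound for all algorithms.

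### 4.1 Finite sums

**Corollary 4.7.** *Let $H=\frac1N\sum_iH_i$ satisfy Assumption 2.1, with every $\nabla H_i$ being $(G/D)$-Lipschitz. For $0<\varepsilon\le G/2$, an $\varepsilon$-stationary point can be found with probability at least $2/3$ using $N+\widetilde{\mathcal O}((G/\varepsilon)^{\vartheta_p})$ component gradients.*

*Proof.* Compute $\nabla H(0)$. For uniform $i$, use $h(x,i)=H_i(x)-\langle\nabla H_i(0)-\nabla H(0),x\rangle$. Its gradient has variance at most $4G^2$ on $\mathbb B(0,2D)$, which contains all queries. Apply Theorem 4.5 with $2G$ in place of $G$. Each call costs at most three component gradients. $\square$

**Remark 4.8** (The conjectured $\sqrt N$ bound). Let $p=1$, $L=G/D$ and $T=(LD/\varepsilon)^2$. Corollary 4.7 gives $N+\widetilde{\mathcal O}(T^{4/3})$. This is polynomially smaller than $\sqrt N\,T$ when $N=T^\alpha$ with $2/3<\alpha<2$. In that range, no star-monotone minimization instance with initial gap $\Delta\asymp LD^2$ can witness [17, Conjecture D.6]. The conjecture itself puts no bound on $D$ and allows two players, so it is not refuted.

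## 5 Lower bounds for the Minty class

**Theorem 5.1** (Optimality of the exponents). *For every $p\ge1$ there is $c_p>0$ such that the following holds for every $J$ and every $0<\varepsilon\le c_pG$. In all sufficiently large dimensions, each randomized algorithm making at most*

$$c_p\,(G/\varepsilon)^{\vartheta_p}$$

*calls has $\Pr(\|\nabla H(\hat x)\|\le\varepsilon)\le1/4$ on some instance satisfying Assumptions 2.1 and 2.2.*

The proof follows the scheme of zero-chains and random rotations [6], with Bernoulli hiding as in [4]. The chain is built in Appendix A. It is not flat near its undiscovered coordinates, so the usual rotation argument does not apply. Appendix B replaces flatness by Gaussian noise.

*Proof.* For small $\gamma>0$, take $m,\theta,\bar F_b,\bar F,\bar x^*$ and $\mathcal V_j$ from Proposition A.3. Let $U:\mathbb R^{2m+1}\to\mathbb R^d$ be a linear isometry. Let $Z$ be a smooth centered Gaussian field, independent of $b$, with

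$$\mathbb E\,Z(x)Z(x')=d^{-1}e^{-\|x-x'\|^2/2}. \tag{12}$$

Fix a smooth $\omega$ that equals $1$ on $[0,16]$ and $0$ on $[25,\infty)$. Let $\Gamma$ be smooth and nondecreasing, with $\Gamma'=0$ on $[0,9]$ and $\Gamma'=C_1$ on $[16,\infty)$, for a large constant $C_1$. With $\xi=(b,Z)$, set

$$h(x,\xi)=\omega(\|x\|^2)\,\bar F_b(U^\top x)+\Gamma(\|x\|^2)+Z(x),\qquad x^*=U\bar x^*. \tag{13}$$

*Step 1 (Minty condition and stationary points).* Since $\|x^*\|\le\sqrt2$,

$$\langle x,x-x^*\rangle\ge\tfrac13\|x\|\,\|x-x^*\|\qquad\text{for }\|x\|\ge3 .$$

By Proposition A.3(ii), the gradient of $\omega(\|x\|^2)\bar F(U^\top x)$ is bounded uniformly in $\gamma$ and $d$. We can therefore choose $C_1$ so that $\langle\nabla H(x),x-x^*\rangle\ge\|x-x^*\|$ for $\|x\|\ge4$. In that region (2) holds and $\|\nabla H\|\ge1$.

For $\|x\|\le4$ we have $\nabla H(x)=U\nabla\bar F(U^\top x)+g$, where $g=2\Gamma'(\|x\|^2)x$. Proposition A.3(i) gives

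$$\langle\nabla H(x),x-x^*\rangle\ge\langle g,x-x^*\rangle\ge\tfrac13\|g\|\,\|x-x^*\| .$$

This proves (2) and $\|g\|\le3\|\nabla H(x)\|$. Hence

$$\|\nabla H(x)\|<1\quad\Longrightarrow\quad\|x\|\le4\ \text{ and }\ \|\nabla\bar F(U^\top x)\|\le4\|\nabla H(x)\|. \tag{14}$$

*Step 2 (smoothness and noise).* Differentiating (12) gives

$$\mathbb E\,\nabla Z(x)\nabla Z(x')^\top=d^{-1}e^{-\|x-x'\|^2/2}\big(I-(x-x')(x-x')^\top\big). \tag{15}$$

Thus $\mathbb E\|\nabla Z(x)\|^2=1$ and $\mathbb E\|\nabla Z(x)-\nabla Z(x')\|^2\le3\|x-x'\|^2$. By Proposition A.3(ii) and the product rule, (13) satisfies Assumptions 2.1 and 2.2 with $D=2$ and a constant $G=G_p$ independent of $\gamma$, $d$ and $U$.

*Step 3 (number of calls).* Put $\varepsilon=\theta\gamma^{2q+1}/8$ and $Q=\lfloor\gamma^{-4q-4}/20\rfloor$. In $Q$ calls, the probability that some $b_2$ equals $1$ is at most $1/20$. The expected number of calls with $b_1=1$ is at most $\gamma^{-4}/20$. For small $\gamma$, that number exceeds $m-2$ with probability at most $1/10$.

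Condition on any Bernoulli sequence for which neither event occurs, and draw $U$ uniformly. Proposition A.3(iv) and Lemma B.2 give

$$\operatorname{dist}(U^\top\hat x,\mathcal V_{m-2})\le\zeta_d\|\hat x\|,$$

where $\zeta_d\to0$ in probability as $d\to\infty$, uniformly over algorithms.

Suppose $\|\nabla H(\hat x)\|\le\varepsilon$. By (14) and the Lipschitz bound on $\nabla\bar F$, the projection of $U^\top\hat x$ onto $\mathcal V_{m-2}$ is a point where

$$\|\nabla\bar F\|\le\theta\gamma^{2q+1}/2+4C_p\zeta_d .$$

For small $\zeta_d$ this contradicts Proposition A.3(iii).

The success probability averaged over $U$ is therefore at most $3/20+o(1)$. For large $d$, some fixed $U$ has success probability at most $1/4$. Finally, $Q$ is of order $(G_p/\varepsilon)^{\vartheta_p}$. Varying $\gamma$ and rescaling as in Remark 2.3 proves the theorem. $\square$

## 6 Conclusion

Under the Minty condition, mean-square smooth stochastic minimization has complexity $\widetilde\Theta((G/\varepsilon)^{\vartheta_p})$, with exponents $8/3$, $12/5$ and then $16/7$ at all higher orders (Theorems 4.5 and 5.1). At every order, the exponent lies strictly between the convex value $2$ and the general nonconvex value $3$.

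Several questions remain open: the necessity of the logarithm in Theorem 4.5; the sharp dependence on separate noise and smoothness constants; the smallest dimension in which Theorem 5.1 holds; and the complexity when a sample may be reused in later calls.

## References

[1] A. Alacaoglu, J.-H. Kim. Solving stochastic variational inequalities without the bounded variance assumption. arXiv:2602.05531, 2026.

[2] I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.

[3] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. *Proc. COLT*, 2020.

[4] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 199:165–214, 2023.

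[5] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *Proc. ICML*, 2017.

[6] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

[7] C. D. Dang, G. Lan. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Comput. Optim. Appl.*, 60:277–310, 2015.

[8] J. Diakonikolas, C. Daskalakis, M. I. Jordan. Efficient methods for structured nonconvex–nonconcave min-max optimization. *Proc. AISTATS*, 2021.

[9] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *Adv. Neural Inf. Process. Syst.*, 31, 2018.

[10] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *Proc. COLT*, 2019.

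[11] O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. *Proc. COLT*, 2020.

[12] P. Kergin. A natural interpolation of $C^K$ functions. *J. Approx. Theory*, 29:278–293, 1980.

[13] S. Lacoste-Julien. Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

[14] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *Proc. ICML*, 2017.

[15] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[16] T. Pethick, W. Xie, V. Cevher. Stable nonconvex-nonconcave training via linear interpolation. *Adv. Neural Inf. Process. Syst.*, 36, 2023.

[17] Y. Shehu, Y. Yao. A double-inertial variance-reduced proximal alternating method for block-structured nonconvex minimax optimization. Preprint, doi:10.21203/rs.3.rs-11246774/v1, 2026.

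[18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *Proc. STOC*, 2018.

[19] M. V. Solodov, B. F. Svaiter. A new projection method for variational inequality problems. *SIAM J. Control Optim.*, 37(3):765–776, 1999.

[20] A. Yurtsever, S. Sra, V. Cevher. Conditional gradient methods via stochastic path-integrated differential estimator. *Proc. ICML*, 2019.

[21] Z. Zhou, P. Mertikopoulos, N. Bambos, S. P. Boyd, P. W. Glynn. On the convergence of mirror descent beyond stochastic convex programming. *SIAM J. Optim.*, 30(1):687–716, 2020.

## A A star-monotone chain with returning coordinates

The instance has three kinds of variables.

- Short coordinates $y_t$ record progress by moving from $0$ to $1$.
- A long coordinate $v_t$ is displaced while $y_{t-1}\approx1$ and $y_t\approx0$. It exerts a weak force on $y_t$, which is easy to hide. It then returns to zero, so it adds nothing to $\|x^*\|$.
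- Displacing $v_t$ violates (2) by a bounded amount. One more hidden coordinate $u$ compensates for this violation.

**The chain.** If $q=3$, let $\varrho(a)=a$. If $q\le2$, fix a smooth, odd, nondecreasing $\varrho$ that is the identity on $[-2,2]$ and constant on $[3,\infty)$. Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. Define $\phi,\psi$ by $\phi(0)=\psi(0)=0$ and

$$\phi'(a)=\varrho(a)^2(a-1),\qquad\psi'(v)=v\big(1+\varrho(v)^2\big).$$

For $0<\gamma\le\beta$, put

$$W(a,c,v)=\big(1-\varrho(a)+\varrho(v)\big)\big(\varrho(c)^3-\varrho(a)^3\big),\qquad \Pi(a,c,v)=\beta W(a,c,v)-\gamma v(c-a).$$

With $m=\lfloor\gamma^{-4}\rfloor$ and $y_0:=1$, define on $\mathbb R^m\times\mathbb R^m\times\mathbb R$

$$P(y,v)=\sum_{t=1}^m\Pi(y_{t-1},y_t,v_t),\qquad F(y,v,u)=\sum_{t=1}^m\big[\phi(y_t)+\psi(v_t)\big]+\chi(u)P(y,v)+\tfrac12(u-1)^2 . \tag{16}$$

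Below, $C$ denotes constants depending only on $\varrho$ and $\chi$. We first fix a sufficiently small $\beta\le1/104$, and then take $\gamma$ sufficiently small.

**Lemma A.1** (Global Minty condition). *The point $(\mathbf 1,0,1)$ is a Minty point of $F$.*

*Proof.* Let $\mathcal Mf(x)=\langle\nabla f(x),x-(\mathbf 1,0,1)\rangle$. On functions of $(a,c,v)$ this operator acts as $(a-1)\partial_a+(c-1)\partial_c+v\partial_v$. Let $\iota$ be the indicator of $[\frac12,\infty)$, and set

$$E(a,c,v)=\varrho(a)^2(a-1)^2+\varrho(c)^2(c-1)^2+v\psi'(v).$$

We claim that both $X=\Pi$ and $X=\mathcal M\Pi$ satisfy

$$X\ge\tfrac\beta2\big(\iota(c)-\iota(a)\big)-C\beta E . \tag{17}$$

The function $E$ vanishes only at the four points with $a,c\in\{0,1\}$ and $v=0$. Near each of them it dominates a constant times the squared distance. Note also that $\mathcal M[v(c-a)]=2v(c-a)$. We consider three regions.

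*Near $(0,0,0)$ and $(1,1,0)$.* At the first point, $W$ vanishes to third order, so $\mathcal MW$ vanishes to second order. At the second point, $W$ vanishes to second order and $\mathcal M$ preserves this order. The function $v(c-a)$ vanishes to second order at both points. Hence $|X|\le C\beta E$, while $\iota(c)=\iota(a)$.

*Near $(0,1,0)$ and $(1,0,0)$.* At the first point $W=\mathcal MW=1$, and at the second $W=\mathcal MW=0$. At both, $X/\beta-\frac12(\iota(c)-\iota(a))=\frac12$. This expression stays positive on a fixed neighborhood, uniformly in $\gamma/\beta\le1$.

*Outside these neighborhoods.* With $\mu=\max\{2,|a|,|c|,|v|\}$, we have $\mu^2\varrho(\mu)^2\le CE$ and $|X|\le C\beta\mu^2\varrho(\mu)^2$. The second bound holds for $q=3$ because $X$ has degree four. It holds for $q\le2$ because $W$ and $\mathcal MW$ are bounded. This completes the proof of (17).

Put $\mathcal E=\sum_t[\varrho(y_t)^2(y_t-1)^2+v_t\psi'(v_t)]\ge0$. When (17) is summed along the chain, the $\iota$-terms telescope. Hence

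$$\min\{P,\mathcal MP\}\ge-\beta/2-2C\beta\mathcal E .$$

Finally,

$$\mathcal MF=\mathcal E+\chi(u)\,\mathcal MP+\chi'(u)(u-1)\,P+(u-1)^2 .$$

For $u\ge\frac12$ the two middle terms vanish. For $u<\frac12$ their coefficients lie in $[0,C]$, so $\mathcal MF\ge\mathcal E+\frac14-C\beta(1+\mathcal E)$. This is nonnegative for small $\beta$. $\square$

For $0\le j\le m-2$, define the coordinate subspace

$$\mathcal V_j=\{(y,v,u):\ u=0,\ \ y_t=0\text{ for }t>j,\ \ v_t=0\text{ for }t>j+1\}.$$

**Lemma A.2** (Gap property). *Let $\theta=\beta/200$. At every point of $\mathcal V_{m-2}$, there is a $t$ with $|\partial_{v_t}F|>\theta$ or $|\partial_{y_t}F|>\theta\gamma$.*

*Proof.* Suppose not, and let $\mu=\max_t\max\{|y_t|,|v_t|\}$.

*Boundedness.* If $\mu>2$, consider a coordinate attaining $\mu$. The separable part of its partial derivative has absolute value at least $\mu\varrho(\mu)^2/2$. The contribution of $P$ is at most $C\beta\mu\varrho(\mu)^2$. For small $\beta$ this is a contradiction. Hence $\mu\le2$, where $\varrho$ is the identity. Direct differentiation gives

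$$\partial_{v_t}F=v_t+v_t^3+\beta(y_t^3-y_{t-1}^3)-\gamma(y_t-y_{t-1}), \tag{18}$$

$$\partial_{y_t}F=-y_t^2(1-y_t-\beta\kappa_t)-\beta y_{t+1}^3-\gamma(v_t-v_{t+1})\qquad(t<m), \tag{19}$$

where $\kappa_t=y_t+3(y_t-y_{t-1}+v_t-v_{t+1})$ satisfies $|\kappa_t|\le26$.

*The tail.* Let $j$ be the last index with $y_j\ge\frac12$, so that $0\le j\le m-2$. For $j<t<m$ we have $1-y_t-\beta\kappa_t\ge\frac14$. Put $s=\max_{t>j}|y_t|$. Since $y_m=0$, this maximum is attained at some $t<m$, and there (19) gives $s^2/4\le\beta s^3+5\gamma$. As $\beta s\le\frac18$, we obtain $s^2\le40\gamma$.

*The frontier.* Equation (18) at $t=j+2$ gives $|v_{j+2}|\le\theta+C\gamma$. At $t=j+1$ it gives

$$v_{j+1}+v_{j+1}^3\ge\beta/8-\theta-C\gamma=24\theta-C\gamma .$$

Since $|v_{j+1}|\le2$, it follows that $v_{j+1}\ge(24\theta-C\gamma)/5$. For small $\gamma$, therefore, $v_{j+1}-v_{j+2}\ge3\theta$. Now (19) at $t=j+1$ yields

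$$\partial_{y_{j+1}}F\le\beta(40\gamma)^{3/2}-3\theta\gamma<-\theta\gamma,$$

a contradiction. $\square$

**Scaling and samples.** Set

$$\bar F(Y,V,u)=\gamma^{2q+2}F(Y/\gamma^2,\,V/\gamma,\,u),\qquad\bar x^*=(\gamma^2\mathbf 1,0,1).$$

Let $b=(b_1,b_2)$ be independent Bernoulli variables with means $\pi_1=\gamma^{4q}$ and $\pi_2=\gamma^{4q+4}$. Define

$$\bar F_b=\bar F+\Big(1-\frac{b_1}{\pi_1}\Big)\gamma^{2q}\langle Y,V\rangle+\Big(1-\frac{b_2}{\pi_2}\Big)\gamma^{2q+2}u . \tag{20}$$

**Proposition A.3** (The scaled instance). *The functions $\bar F_b$ are $C^\infty$, with $\mathbb E\bar F_b=\bar F$. For some $C_p$ independent of $\gamma$:*

*(i) $\bar x^*$ is a Minty point of $\bar F$, and $\|\bar x^*\|\le\sqrt2$.*

*(ii) On $\mathbb B(0,5)$, the derivatives of $\bar F$ of orders $0,\dots,p+1$ are bounded by $C_p$, and $\mathbb E\|\bar F_b-\bar F\|_{C^2}^2\le C_p$.*

*(iii) $\|\nabla\bar F\|>\theta\gamma^{2q+1}$ on $\mathcal V_{m-2}$.*

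*(iv) If $b_2=0$ and $j+b_1\le m-2$, then $\nabla\bar F_b(\mathcal V_j)\subseteq\mathcal V_{j+b_1}$.*

*Proof.* Condition (2) is invariant under linear changes of variables, so (i) follows from Lemma A.1. Item (iii) is Lemma A.2 after scaling.

For (ii), consider one scaled summand $\phi$, $\psi$ or $\Pi$. We check that its derivatives of orders $2\le j\le p+1$ are bounded on the ball.

- If $q=p\le2$, the unscaled derivatives of these orders are bounded. Scaling multiplies them by at most $\gamma^{2q+2-2j}\le1$.
- If $q=3$, the summand is a polynomial. A monomial of degree $i$ in $y$ and $l$ in $v$ acquires the factor $\gamma^{8-2i-l}$. Every monomial present has $2i+l\le8$, so all scaled coefficients are bounded.

Each summand depends on a set $I$ of at most three coordinates, and each coordinate occurs in at most three summands. For $j\ge2$ and any vector $e$, this gives $\sum_I\|e_I\|^j\le3\|e\|^j$. The $j$-th derivatives of the two scaled sums in (16) are therefore bounded independently of $m$. Their values and gradients at the origin are bounded, because only the summand $\Pi(1,y_1,v_1)$ contributes there. Integration bounds orders $0$ and $1$, and the product rule handles $\chi$.

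For the noise, the two random coefficients in (20) equal $(1-b_i/\pi_i)\sqrt{\pi_i}$. Each has second moment at most $1$.

For (iv), we have $\phi'(0)=\psi'(0)=\chi'(0)=0$ and

$$\partial_c\Pi(a,0,v)=-\gamma v,\qquad\partial_a\Pi(0,0,0)=\partial_v\Pi(0,0,0)=0 .$$

At a point of $\mathcal V_j$, only two components of $\nabla\bar F$ outside $\mathcal V_j$ can thus be nonzero:

$$\partial_{Y_{j+1}}\bar F=-\gamma^{2q}V_{j+1},\qquad \partial_u\bar F=-\gamma^{2q+2}.$$

The added terms in (20) cancel the first when $b_1=0$ and the second when $b_2=0$. They create no other component outside $\mathcal V_j$. $\square$

## B From zero-chains to randomized algorithms

An exact gradient can reveal a hidden direction through an arbitrarily small correlation with the query. The field $Z$ prevents this by limiting how much one call can amplify such a correlation. A related effect drives the eigenvector lower bounds of [18].

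**Lemma B.1** (Interpolation). *Let $x_j$ be at most $J$ distinct points in a Euclidean space of dimension at most $J$, and put $\Sigma_{ij}=e^{-\|x_i-x_j\|^2/2}$. If $f$ is smooth and vanishes outside $\mathbb B(0,5)$, then for every $\alpha$,*

$$\Big|\sum_j\alpha_jf(x_j)\Big|\le C_J\|f\|_{C^J}\,(\alpha^\top\Sigma\alpha)^{1/2}.$$

*Proof.* Let $P_1(x)=\prod_{\|x_j\|>10}\big(1-\langle x,x_j\rangle/\|x_j\|^2\big)$. This polynomial has bounded coefficients and is at least $2^{-J}$ on $\mathbb B(0,5)$. So $\tilde f=fe^{\|x\|^2/2}/P_1$, extended by zero outside that ball, satisfies $\|\tilde f\|_{C^J}\le C_J\|f\|_{C^J}$.

There is a polynomial $P_2$ of degree less than $J$, with coefficients at most $C_J\|f\|_{C^J}$, that agrees with $\tilde f$ at the points with $\|x_j\|\le10$ (cf. [12]). To construct it, take one such point $x_1$ and write

$$\tilde f(x)=\tilde f(x_1)+\Big\langle x-x_1,\int_0^1\nabla\tilde f(x_1+t(x-x_1))\,dt\Big\rangle .$$

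Then interpolate each coordinate of the integral at the remaining points, by induction.

The function $P_1P_2\,e^{-\|x\|^2/2}$ agrees with $f$ at every $x_j$. It is a linear combination of derivatives of $e^{-\|x\|^2/2}=\mathbb Ee^{\mathrm i\langle\lambda,x\rangle}$, where $\lambda\sim\mathcal N(0,I)$. It therefore equals $\mathbb E[P_3(\lambda)e^{\mathrm i\langle\lambda,x\rangle}]$ for a polynomial $P_3$ with $(\mathbb E|P_3(\lambda)|^2)^{1/2}\le C_J\|f\|_{C^J}$. Conclude by Cauchy–Schwarz and

$$\mathbb E\Big|\sum_j\alpha_je^{\mathrm i\langle\lambda,x_j\rangle}\Big|^2=\alpha^\top\Sigma\alpha .\qquad\square$$

**Lemma B.2** (Lifting). *Fix $J$, smooth functions $f_1,\dots,f_Q$ on $\mathbb R^\ell$, and subspaces $E_0\subseteq\dots\subseteq E_Q$ with $\nabla f_t(E_{t-1})\subseteq E_t$. Let $U:\mathbb R^\ell\to\mathbb R^d$ be a uniformly random isometry. Suppose call $t$ is answered with the function*

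$$\omega(\|x\|^2)f_t(U^\top x)+\Gamma(\|x\|^2)+Z_t(x),$$

*where the $Z_t$ are independent copies of (12), independent of $U$. Then the output of any randomized algorithm satisfies*

$$\operatorname{dist}(U^\top\hat x,E_Q)\le\zeta_d\|\hat x\|,$$

*where $\zeta_d\to0$ in probability as $d\to\infty$, uniformly over algorithms.*

*Proof.* Write $o_P(1)$ for quantities that converge to zero in this uniform sense. Constants may depend on the fixed data, but not on $d$ or the algorithm.

Let $\mathcal W$ be the span of all query points and returned gradients so far. Its dimension is at most $2JQ$. Define

$$\zeta(\mathcal W,E)=\sup\{\operatorname{dist}(U^\top w,E):w\in\mathcal W,\ \|w\|\le1\}.$$

This quantity is subadditive over orthogonal sums in $\mathcal W$. We prove by induction that $\zeta(\mathcal W,E_t)=o_P(1)$ after call $t$. Initially $\mathcal W=\{0\}$.

*Step 1 (new queries).* The field (12) has a positive spectral density, so its values and gradients at distinct points have a joint density. Let $O$ be an orthogonal map that fixes $\mathcal W$ pointwise. By isotropy of the field, the observed history has the same likelihood under $U$ and $OU$. Given the history and the algorithm's private randomness, the law of $U$ is therefore invariant under all such $O$.

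It follows that the conditional mean of $\|U^\top e\|^2$ is the same for all unit vectors $e\perp\mathcal W$. Summing over an orthonormal basis of $\mathcal W^\perp$ bounds it by $\ell/(d-\dim\mathcal W)$. The new queries add at most $J$ such directions, all determined by the history and the private randomness. After adding them to $\mathcal W$, we still have

$$\zeta:=\zeta(\mathcal W,E_{t-1})=o_P(1).$$

*Step 2 (normalized answers).* Let $x_j$ be the distinct points of call $t$, let $g_j$ be the returned gradients, and let $\Sigma$ be as in Lemma B.1. Write $\mathsf P$ for the projection onto $\mathcal W^\perp$, and put $T(x)=\omega(\|x\|^2)\nabla f_t(U^\top x)$. Since $x_j\in\mathcal W$,

$$a_i:=\sum_j(\Sigma^{-1/2})_{ij}\,\mathsf Pg_j=\mathsf PUc_i+n_i,\qquad c_i:=\sum_j(\Sigma^{-1/2})_{ij}\,T(x_j).$$

By (15), given $U$ and the past, the $n_i$ are independent with law $\mathcal N(0,\mathsf P/d)$.

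Restrict $T$ to the span of the $x_j$. There it has bounded $C^J$ norm. Replacing $U^\top x$ by its projection onto $E_{t-1}$ changes this linear map by at most $\zeta$ in operator norm, and makes $T$ take values in $E_t$. Since $f_t$ is smooth and $T$ is supported in $\mathbb B(0,5)$, the component of $T$ orthogonal to $E_t$ has $C^J$ norm at most $C\zeta$.

Each row $\alpha$ of $\Sigma^{-1/2}$ satisfies $\alpha^\top\Sigma\alpha=1$. Lemma B.1, applied coordinatewise, gives

$$\|c_i\|\le C,\qquad\operatorname{dist}(c_i,E_t)\le C\zeta .$$

*Step 3 (new directions).* We have $U^\top a_i=c_i-U^\top(I-\mathsf P)Uc_i+U^\top n_i$. Here $(I-\mathsf P)Uc_i\in\mathcal W$ and $\mathbb E\|U^\top n_i\|^2\le\ell/d$. Hence

$$\operatorname{dist}(U^\top a_i,E_t)\le C\zeta+\zeta\|c_i\|+\|U^\top n_i\|=o_P(1).$$

The Gram matrix of the $a_i$ equals the Gram matrix of the $\mathsf PUc_i$ plus $I+o_P(1)$. Its least eigenvalue is thus at least $1-o_P(1)$, and so $\zeta(\operatorname{span}\{a_i\},E_t)=o_P(1)$. This span is exactly the orthogonal summand that the answers add to $\mathcal W$, which completes the induction.

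Finally, apply Step 1 to the output $\hat x$ as one more query. $\square$
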